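# How many unobserved knots keep Bayesian quantile smoothing splines from crossing?

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Adding unobserved knots does not change the posterior of a Bayesian quantile smoothing spline. It does change it when several quantile curves are required to be ordered at the knots, and we ask how many knots are then needed and where they should be. We use a product of asymmetric Laplace working likelihoods, invariant priors for the scales and Pareto-type priors for the smoothing parameters. The data are fixed and nondegenerate. For $m$ knots at the quantiles of a density $g$ bounded away from zero, the posterior probability of a crossing between knots is asymptotic to $\beta m^{-3/2}\int wg^{-3/2}$. The constant $\beta$ is universal and lies between $16/(105\sqrt{2\pi})$ and $8/(45\sqrt\pi)$. The weight $w$ is given by fourth derivatives of constrained posterior means. Densities close to a multiple of $w^{2/5}$ need asymptotically at most 1.4 times as many knots as the best placement fixed in advance. If knots are instead added sequentially to each draw, with $m$ knots on average, the smallest attainable crossing probability is $\exp\{-\Theta(m^3)\}$.

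## 1. Introduction

Quantile regression (Koenker & Bassett, 1978) describes the $p$th conditional quantile $f$ of a response through the check function $\rho_p(r)=r(p-1\{r<0\})$. Its usual Bayesian version (Yu & Moyeed, 2001) takes the asymmetric Laplace working likelihood

$$L_p(f,\sigma)=\sigma^N\exp\Big\{-\sigma\sum_{i=1}^N\rho_p(y_i-f(x_i))\Big\}.\tag{1}$$

Thompson et al. (2010) combined (1), for $\sigma=1$, with the cubic smoothing spline prior. Cai and Sun (2021) made $\sigma$ random and gave conditions for posterior propriety. They also allowed unobserved knots, which are points without data whose function values enter as parameters. Two of the issues they left open are the number and positions of these knots, and the crossing of curves fitted at different levels.

Taken alone, the first issue has a short answer. The prior at any set of knots is a marginal of one law on curves (Wahba, 1978). For a given prior on the hyperparameters, adding knots therefore leaves the posterior unchanged.

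The question becomes substantial when the two issues are put together. A simple way to discourage crossing is to order the curves at finitely many points, as Takeuchi et al. (2006) did for kernel estimators. Each unobserved knot then carries a constraint, but the curves can still cross between knots. We ask how probable this is and which knots make it least probable.

Constraints at virtual points are common in Gaussian process regression, where the points are usually added greedily according to pointwise violation probabilities (Agrell, 2019; Wang & Berger, 2016). Error bounds are available for constrained optimisers (Aubin-Frankowski & Szabó, 2020; Grammont et al., 2024). Jensen (2026) proved convergence of constrained posteriors under basis truncation. To our knowledge, the exact order of the posterior probability of a violation between knots has not been determined for the smoothing spline prior.

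The underlying probabilistic problem is the error made by minimising a process over a grid. For Brownian motion it has order $m^{-1/2}$, and Asmussen et al. (1995) found its limit law by magnifying the path at its minimum. We follow this strategy. Al-Mharmah and Calvin (1996) and Bisewski et al. (2018) studied the choice of grid in that case. For twice differentiable Gaussian fields the order is $m^{-2}$ (Azaïs & Chassan, 2020). The spline prior is integrated Brownian motion, which belongs to neither class. Its modulus of continuity gives only the bound $m^{-3/2}(\log m)^{1/2}$.

In this paper, we obtain the exact asymptotics and carry them through to the hierarchical posterior. Section 2 treats knots fixed in advance, Section 3 treats knots added sequentially, and Section 4 lists what remains open. All proofs are in the appendices.

## 2. Non-crossing Bayesian quantile smoothing spline

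### 2.1. Prior specification and crossing probability

The data are $(x_i,y_i)$, $i=1,\dots,N$, with $x_i\in[0,1]$. The $n$ distinct values of $x_i$ are the observed knots, and SSE is the sum of squares within knots. Given $\delta>0$, let $Q_\delta$ be the improper law of

$$f(x)=\theta_0+\theta_1x+\sqrt\delta\int_0^xB(t)\,dt,\tag{2}$$

where $B$ is standard Brownian motion and $(\theta_0,\theta_1)$ has Lebesgue measure. The vector $z$ of values at the observed knots has density proportional to $\delta^{-(n-2)/2}\exp\{-z'Az/(2\delta)\}$. Here $z'Az$ is the integrated squared second derivative of the natural cubic spline through $z$. The smoothing parameter is $\eta=1/(2\sigma\delta)$.

We assume the following throughout.

**Condition A.** We have $n\ge3$, the data do not lie on a line, and either $N=n$ or $\mathrm{SSE}>0$.

**Condition B.** The prior is $\pi(\sigma,\eta)\propto\sigma^{-1}h(\eta)$, where $h$ is a probability density with $h(\eta)\le C(1+\eta)^{-2}$.

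Condition B includes the scaled Pareto prior recommended by Cai and Sun (2021).

Fix levels $0<p_1<\dots<p_J<1$ with $J\ge2$. Let $\Pi$ be the product of the $J$ posteriors of $(f_j,\sigma_j,\delta_j)$, where $h$ may vary with $j$. Write $\xi$ for the vector of all hyperparameters, and put

$$D_j=f_{j+1}-f_j,\qquad s_j=(\delta_j+\delta_{j+1})^{1/2},\qquad j<J.$$

A *knot set* is a finite set $S\subset[0,1]$ containing $0$, $1$ and the observed knots. Its mesh is denoted by $\|S\|$. Let $\mathcal O_S$ be the event that every $D_j$ is nonnegative on $S$, and let $\mathcal O$ be the event that this holds on $[0,1]$. The flat intercepts give $\Pi(\mathcal O)>0$.

Truncating the joint prior to these events gives the posteriors $\Pi_S=\Pi(\cdot\mid\mathcal O_S)$ and $\Pi_*=\Pi(\cdot\mid\mathcal O)$. The first involves finitely many linear constraints, and the second is the non-crossing target. The *crossing probability*

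$$\chi(S)=\Pi_S(\mathcal O^c)=1-\Pi(\mathcal O)/\Pi(\mathcal O_S)\tag{3}$$

is also the total variation distance between them. It cannot increase when knots are added.

Two objects govern $\chi$. The first records where adjacent curves touch. Let $\tau_j$ be the minimiser of $D_j$, and let $E_*$ denote expectation under $\Pi_*$. Define the *contact density* $\nu_j$ by

$$\int_0^1\varphi(t)\nu_j(t\mid\xi)\,dt=\lim_{\varepsilon\downarrow0}\varepsilon^{-1}E_*\big[\varphi(\tau_j)1\{\min D_j\le\varepsilon\}\mid\xi\big]\tag{4}$$

for bounded measurable $\varphi$ vanishing at $0$ and $1$. Put

$$w(t)=\sum_{j<J}E_*[s_j\nu_j(t\mid\xi)].\tag{5}$$

The second object does not depend on the data. Let $Y$ be two-sided integrated Brownian motion, started with height and slope zero and conditioned to stay positive. The one-sided process is due to Groeneboom et al. (1999); see also Bär et al. (2023). Appendix 1 gives the construction we use. With $U$ uniform on $(0,1)$ and independent of $Y$, put

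$$\beta=E\min_{k\in\mathbb Z}Y(U+k),\qquad\beta_0=E\inf_{x\notin(U-1,U)}Y(x).\tag{6}$$

**Theorem 2.1:** *Under Conditions A and B, the densities in (4) exist, $0<\int w<\infty$, and the following hold.*

*(a) There is a constant $C$ such that $\chi(S)\le C\|S\|^{3/2}$ for every knot set $S$.*

*(b) Let $g$ be a probability density on $[0,1]$ bounded away from zero. Let $S_m(g)$ consist of the observed knots and the $k/m$ quantiles of $g$, $0\le k\le m$. Then*

$$\lim_{m\to\infty}m^{3/2}\chi(S_m(g))=\beta\int_0^1w(t)g(t)^{-3/2}\,dt.\tag{7}$$

We have no closed form for $\beta$. However, a theorem of Bertoin (1998) on the Burgers equation leads to explicit bounds.

**Theorem 2.2:** *The constants in (6) satisfy*

$$0.0607<\frac{16}{105\sqrt{2\pi}}\le\beta_0\le\beta\le\frac8{45\sqrt\pi}<0.1004.$$

### 2.2. Number and positions of the unobserved knots

Let $\chi_{\rm fix}(m)$ be the infimum of $\chi(S)$ over all knot sets with at most $m$ unobserved knots. These sets may depend on the data in any way and need not come from a density. Put $W=(\int w^{2/5})^{5/2}$.

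**Theorem 2.3:** *Under Conditions A and B,*

$$\beta_0W\le\liminf_{m\to\infty}m^{3/2}\chi_{\rm fix}(m)\le\limsup_{m\to\infty}m^{3/2}\chi_{\rm fix}(m)\le\beta W.$$

*The infimum of (7) over $g$ is $\beta W$, and it is approached by $g\propto w^{2/5}+\varepsilon$ as $\varepsilon\downarrow0$.*

By Theorems 2.2 and 2.3, the least number $m(\varepsilon)$ of unobserved knots that achieves $\chi\le\varepsilon$ satisfies

$$0.154\,(W/\varepsilon)^{2/3}\le m(\varepsilon)\le0.216\,(W/\varepsilon)^{2/3}\tag{8}$$

for all small $\varepsilon$. Asymptotically, no placement saves more than a factor $(7\sqrt2/6)^{2/3}<1.4$ in knots over the two-fifths power rule.

Definition (4) involves a rare event. The next theorem expresses $\nu_j$ through ordinary posterior means. It is an integration by parts on a convex set of paths, in the spirit of Zambotti (2002). Let $\mu_l(t)=E_*[f_l(t)\mid\xi]$, and let $N_l$ be the number of observations below $f_l$.

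**Theorem 2.4:** *Under Conditions A and B, on every open subinterval of $(0,1)$ free of observed knots,*

$$\nu_j(\cdot\mid\xi)=\sum_{l>j}\delta_l^{-1}\mu_l^{(4)}=-\sum_{l\le j}\delta_l^{-1}\mu_l^{(4)}\tag{9}$$

*in the sense of distributions. Moreover,*

$$\int_0^1\nu_j(t\mid\xi)\,dt\le\sum_{l>j}\sigma_l\,E_*[N_l-Np_l\mid\xi].\tag{10}$$

**Remark 2.1:** For two curves, (9) gives $w=E_*[s_1^{-1}(\mu_2-\mu_1)^{(4)}]$. Without the constraint, the posterior means are cubic between observed knots. Thus knots belong where the constraint bends the mean gap away from a cubic. For equal spacing, (10) bounds the constant in (7) by the excess number of observations that the constraint places below the upper curves.

## 3. Smoothing spline with sequentially added knots

The lower bound in Theorem 2.3 applies when all posterior draws share the same knots. We now let the knots depend on the draw.

A *sequential rule* starts from a draw under $\Pi$ of $\xi$ and of the curves at $0$, $1$ and the observed knots. It adds knots one at a time, choosing each measurably from what it has seen, and generates the curves there from their Gaussian conditional laws. It stops after finitely many steps. The draw is kept if and only if the curves are ordered at all knots visited.

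Every non-crossing draw is kept. Hence $\Pi(\mathcal O^c\mid\text{kept})$ is again the total variation distance from $\Pi_*$. Let $\chi_{\rm seq}(m)$ be its infimum over rules that add at most $m$ knots in expectation.

**Theorem 3.1:** *Under Conditions A and B, there are constants $c,C>0$ such that, for all large $m$,*

$$e^{-Cm^3}\le\chi_{\rm seq}(m)\le e^{-cm^3}.$$

*The upper bound is attained by the following rule, with $b$ a suitable multiple of $m^{3/2}$. Starting from $[0,1]$, bisect a dyadic interval of length $2^{-k}$ whenever*

$$0\le D_j(x)\le(b+k)\,s_j\,2^{-3k/2}\tag{11}$$

*for some $j$ and one of its endpoints $x$.*

A tolerance $\varepsilon$ therefore costs order $(\log1/\varepsilon)^{1/3}$ sequential knots on average, against order $\varepsilon^{-2/3}$ fixed knots. Adaptive bisection itself is an established device for extremes and passage times of Gaussian processes (Calvin et al., 2017; Walter & Wiese, 2020). Theorem 3.1 gives its cost for this posterior and shows that no sequential rule has a smaller order.

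## 4. Comments

Our limits are in the number of knots, for fixed data and fixed levels. We have not studied how $W$ behaves as $N$ or $J$ grows. The results concern approximation of $\Pi_*$, which rests on a working likelihood, and make no claim about its frequentist calibration.

The exact value of $\beta$ remains open. So does the question whether locally equal spacing is optimal; a positive answer would remove the factor 1.4. Finally, using (9) in practice requires an estimate of $w$ from a pilot run. We have not analysed that step, and we report no simulations.

## References

Agrell, C. (2019). Gaussian processes with linear operator inequality constraints. *Journal of Machine Learning Research*, 20.

Al-Mharmah, H., & Calvin, J. M. (1996). Optimal random non-adaptive algorithm for global optimization of Brownian motion. *Journal of Global Optimization*, 8, 81–90.

Asmussen, S., Glynn, P., & Pitman, J. (1995). Discretization error in simulation of one-dimensional reflecting Brownian motion. *Annals of Applied Probability*, 5, 875–896.

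Aubin-Frankowski, P.-C., & Szabó, Z. (2020). Hard shape-constrained kernel machines. arXiv:2005.12636.

Azaïs, J.-M., & Chassan, M. (2020). Discretization error for the maximum of a Gaussian field. *Stochastic Processes and their Applications*, 130, 545–559.

Bär, M., Duraj, J., & Wachtel, V. (2023). Invariance principles for integrated random walks conditioned to stay positive. arXiv:2007.13211.

Bertoin, J. (1998). The inviscid Burgers equation with Brownian initial velocity. *Communications in Mathematical Physics*, 193, 397–406.

Bisewski, K., Crommelin, D., & Mandjes, M. (2018). Controlling the time discretization bias for the supremum of Brownian motion. arXiv:1705.06567.

Cai, Z., & Sun, D. (2021). Bayesian analysis for quantile smoothing spline. *Statistical Theory and Related Fields*, 5.

Calvin, J. M., Hefter, M., & Herzwurm, A. (2017). Adaptive approximation of the minimum of Brownian motion. arXiv:1601.01276.

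Denisov, D., & Wachtel, V. (2015). Exit times for integrated random walks. arXiv:1207.2270.

Grammont, L., Bachoc, F., & López-Lopera, A. F. (2024). Error bounds for a kernel-based constrained optimal smoothing approximation. arXiv:2407.09040.

Groeneboom, P., Jongbloed, G., & Wellner, J. A. (1999). Integrated Brownian motion, conditioned to be positive. *Annals of Probability*, 27, 1283–1303.

Jensen, A. K. (2026). Positive, monotone, and convex Gaussian process regression with Laplacian eigenfunctions. arXiv:2610.27177.

Koenker, R., & Bassett, G. (1978). Regression quantiles. *Econometrica*, 46, 33–50.

Neveu, J., & Pitman, J. (1989). Renewal property of the extrema and tree property of the excursion of a one-dimensional Brownian motion. *Séminaire de Probabilités*, XXIII, 239–247.

Takeuchi, I., Le, Q. V., Sears, T. D., & Smola, A. J. (2006). Nonparametric quantile estimation. *Journal of Machine Learning Research*, 7, 1231–1264.

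Thompson, P., Cai, Y., Moyeed, R., Reeve, D., & Stander, J. (2010). Bayesian nonparametric quantile regression using splines. *Computational Statistics and Data Analysis*, 54, 1138–1150.

Tierney, L. (1994). Markov chains for exploring posterior distributions. *Annals of Statistics*, 22, 1701–1728.

Wahba, G. (1978). Improper priors, spline smoothing and the problem of guarding against model errors in regression. *Journal of the Royal Statistical Society B*, 40, 364–372.

Walter, B., & Wiese, K. J. (2020). Sampling first-passage times of fractional Brownian motion using adaptive bisections. *Physical Review E*, 101, 043312.

Wang, X., & Berger, J. O. (2016). Estimating shape constrained functions using Gaussian processes. *SIAM/ASA Journal on Uncertainty Quantification*, 4, 1–25.

Yu, K., & Moyeed, R. A. (2001). Bayesian quantile regression. *Statistics & Probability Letters*, 54, 437–447.

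Zambotti, L. (2002). Integration by parts formulae on convex sets of paths and applications to SPDEs with reflection. *Probability Theory and Related Fields*, 123, 579–600.

## Appendix 1. Proof of Theorem 2.1

Constants $c,C>0$ may depend on the data, levels and priors, and may change from line to line. For an interval $I$, put

$$\omega_I(X)=|I|^{-1/2}\Big(\max_IX'-\min_IX'\Big).$$

Let $M_j=\int L_{p_j}(f,\sigma_j)\,Q_{\delta_j}(df)$ and $R_j=s_j\min(\sigma_j,\sigma_{j+1})$. We need four lemmas.

**Lemma A.1:** *The posterior $\Pi$ is proper, and under it the following hold.*

*(a) $ER_j^{3/2}<\infty$, and $\log\sigma_j$, $\log\delta_j$ and $\log M_j$ have moments of all orders.*

*(b) $\Pi\{\omega_I(D_j/s_j)>x\}\le Ce^{-cx^2}$ for all $I\subset[0,1]$ and $x>0$.*

**Proof:** Consider one level and drop its index. Let $\ell(z)$ be the total check loss plus $\eta z'Az$, so that

$$M(\sigma,\delta)=c\,\sigma^N\delta^{-(n-2)/2}\int e^{-\sigma\ell(z)}dz.$$

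Put $u=\sigma$ if $\mathrm{SSE}>0$, and $u=\sigma\min(1,\eta)$ if $N=n$. Condition A gives $\sigma\ell\ge cu$, and hence $e^{-\sigma\ell}\le e^{-cu/2}e^{-\sigma\ell/2}$.

Integrating the linear part of $z$ against two observations at distinct knots gives $M\le C\sigma^{N-2}e^{-cu}$. If $N=n$ and $\eta<1$, dropping the remaining penalty instead gives $M\le Cu^{(n-2)/2}e^{-cu}$.

For a lower bound, integrate over the ball of radius $r=\min(1,\sigma^{-1},\delta^{1/2})$, centred at $0$ if $u=\sigma$ and at $y$ otherwise. On this ball $\sigma\ell\le C(1+u)$. Thus

$$c\,\sigma^N\delta^{-(n-2)/2}r^ne^{-Cu}\le M\le Cu^{1/2}e^{-cu}.\tag{A1}$$

The posterior of $(u,\eta)$ is therefore proper, with density at most $Cu^{-1/2}e^{-cu}h(\eta)$. By Condition B, $\eta^{-3/4}$ and $\sigma^{3/4}$ are integrable, and $u$, $\log u$ and $\log\eta$ have all moments. Part (a) follows from (A1), independence between levels, and

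$$R_j\le(\sigma_{j+1}/\eta_j)^{1/2}+(\sigma_j/\eta_{j+1})^{1/2}.$$

For (b), the bound (A1) also gives

$$E\exp\{z'Az/(4\delta)\}=C\int M(\sigma,2\delta)\,d\pi<\infty.$$

Given $(z,\sigma,\delta)$, the curve $f/\sqrt\delta$ is a natural spline plus a centred Gaussian process. The spline has $\omega_I\le(z'Az/\delta)^{1/2}$ by the Cauchy–Schwarz inequality. The derivative of the Gaussian process has increments of variance at most $|t-t'|$. Its $\omega_I$ is therefore uniformly sub-Gaussian, by the Sudakov–Fernique and Borell inequalities. Adding the bounds for levels $j$ and $j+1$ proves (b). ∎

Let $Q$ be the law of $X(t)=\theta t+\int_0^tB$, where $\theta$ has Lebesgue measure. The minimiser $\tau$ of $X$ on $[0,1]$ is unique $Q$-almost everywhere. Indeed, $\min X$ is concave in $\theta$, and every minimiser is a supergradient.

Let $Q^\circ$ be the restriction of $Q$ to $\{0<\tau<1\}$. It is nonzero, and it is finite because $\theta=-B(\tau)$ there. Put $\Delta_S=\min_SX-\min_{[0,1]}X$, which vanishes unless $0<\tau<1$.

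We use the following result of Groeneboom et al. (1999); see also equations (4) and (5) of Denisov and Wachtel (2015). Let $\zeta$ be the first zero of $x+vt+\int_0^tB$. There is a continuous positive function $H$ on $(0,\infty)\times\mathbb R$ such that

$$P_{x,v}(\zeta>t)\sim H(x,v)\,t^{-1/4},\qquad t\to\infty.$$

Scaling and monotonicity show that $H$ is nondecreasing in $x$, that $H(c^{3/2}x,c^{1/2}v)=c^{1/4}H(x,v)$, and that

$$P_{x,v}(\zeta>t)\le C(x^{1/3}+|v|)^{1/2}t^{-1/4}.\tag{A2}$$

By the Markov property and dominated convergence, $H$ is invariant for the process of height and slope killed at $\zeta$.

**Lemma A.2:** *For every knot set $S$ and $x>0$, we have $Q^\circ(\Delta_S>x\|S\|^{3/2})\le Ce^{-x}$.*

**Proof:** Let $I=[a,b]$ lie between consecutive knots, and put $o=|I|^{1/2}\omega_I(X)$, which does not depend on $\theta$. If $\tau\in I\cap(0,1)$, then $X'(\tau)=0$. Hence $|X'|\le o$ on $I$ and $\Delta_S\le|I|^{3/2}\omega_I$.

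Given $B$, the set of $\theta$ for which this happens has measure at most $o$. If that set is nonempty, then

$$|I|o+ot+\int_0^t\{B(b+v)-B(b)\}\,dv\ge0,\qquad0\le t\le1-b,$$

and the reflected inequality holds to the left of $a$.

The increments of $B$ on $[0,a]$, $I$ and $[b,1]$ are independent. By (A2), given $o$, each of the two inequalities has probability at most $C(1+\omega_I)^{1/2}\{|I|/(|I|+t_0)\}^{1/4}$, where $t_0$ is $1-b$ or $a$. Therefore

$$Q^\circ(\tau\in I,\ \omega_I>x)\le\frac{C|I|\,E[(1+\omega_I)^2;\omega_I>x]}{\{b(1-a)\}^{1/4}}\le Ce^{-x}\int_I\{t(1-t)\}^{-1/4}dt,$$

since $\omega_I$ is distributed as the range of $B$ on $[0,1]$. Summing over $I$ proves the lemma. ∎

Write $(\Theta_ty)(x)=y(t+x)-y(t)$ and $(Z_cy)(x)=c^{-3/2}y(cx)$. Let $\mathcal F_a$ be generated by the path on $[-a,a]$.

**Lemma A.3:** *There is a process $Y\in C^1(\mathbb R)$ with the following properties.*

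*(a) Its law is invariant under reflection and under every $Z_c$. Almost surely, $Y(0)=0$, $Y>0$ elsewhere, and $Y(x)\to\infty$ as $|x|\to\infty$.*

*(b) For integrable $\Phi$, $E[\Phi(Y)\mid\mathcal F_a]\to E\Phi(Y)$ in $L^1$ as $a\downarrow0$.*

*(c) Under $Q^\circ$ restricted to $\{a<\tau<1-a\}$, the law of $(\tau,\Theta_\tau X|_{[-a,a]})$ is absolutely continuous with respect to Lebesgue measure times the law of $Y|_{[-a,a]}$.*

**Proof:** We use the Palm measure of local minima, as Neveu and Pitman (1989) did for Brownian motion. Extend $Q$ to paths on $\mathbb R$ by taking $B$ two-sided. Then $Q$ is invariant under reflection and under $\Theta_t$, and $Q(\Phi\circ Z_c)=c^{1/2}Q(\Phi)$.

Let $\Omega_a=\{y>0\text{ on }[-a,a]\setminus\{0\}\}$. The times $t$ with $\Theta_ty\in\Omega_a$ are zeros of $y'$ and are at least $a$ apart. Thus the left side of

$$\int\sum_t\Phi(t,\Theta_ty)\,Q(dy)=\iint\Phi(t,y)\,dt\,\mathcal N(dy),\tag{A3}$$

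with the sum over strict local minimisers, defines a measure that is finite on $[0,1]\times\Omega_a$. It is also translation invariant in $t$. Hence (A3) defines a nonzero measure $\mathcal N$.

Scaling in (A3) gives $\mathcal N(\Phi\circ Z_c)=c^{-1/2}\mathcal N(\Phi)$. Moreover, $\sup_{[-a,a]}|y'|$ is $\mathcal N$-integrable on $\Omega_a$, because for $t\in[0,1]$ it is bounded in (A3) by the range of $B$ on $[-a,1+a]$.

The successive times $t+a$ with $t\ge0$ and $\Theta_ty\in\Omega_a$ are stopping times. So, under $\mathcal N$ restricted to $\Omega_a$, the process $y'(a+\cdot)-y'(a)$ is a Brownian motion independent of the path on $(-\infty,a]$. By reflection, the corresponding statement holds on the left.

Define the law of $Y$ on $\mathcal F_a$ to be proportional to

$$1_{\Omega_a}\,H(y(a),y'(a))\,H(y(-a),-y'(-a))\,\mathcal N(dy).$$

These measures are finite by (A2) and consistent by invariance of $H$. Given $\mathcal F_a$, the two sides continue as independent $H$-transforms of the killed process. Under $Z_c$, the two factors $c^{1/4}$ from $H$ cancel the factor $c^{-1/2}$ from $\mathcal N$, which proves self-similarity. Part (c) follows from (A3) and $H>0$.

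By monotonicity and invariance of $H$, the $H$-transform started at $(x,v)$ stays above $\varepsilon$ forever with probability at least $H(x-\varepsilon,v)/H(x,v)$. This tends to one as $\varepsilon\downarrow0$. Thus $\inf_{|x|\ge1}Y>0$ almost surely, and self-similarity gives $Y\to\infty$. This completes (a).

For (b), the heights and slopes of $Z_{2^k}Y$ at $\pm1$, $k\in\mathbb Z$, form a stationary Markov chain. Its transition density is positive, since the Gaussian bridge between two states of positive height stays positive with positive probability. The chain therefore converges in total variation from almost every starting state (Tierney, 1994, Theorem 1). This proves (b) for bounded functions of $\{Y(x):|x|\ge b\}$, for any $b>0$. Such functions are dense in $L^1$. ∎

For $0\le F\in L^1(Q^\circ)$, let $\nu_F$ be the density of $\tau$ under $F\,dQ^\circ$. It exists by Lemma A.3(c). Put $Y_m=Z_{1/m}\Theta_\tau X$.

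**Lemma A.4:** *Under any probability absolutely continuous with respect to $Q^\circ$, the process $Y_m$ converges in law to $Y$, locally uniformly. For any $F$ as above, any $K<\infty$ and any knot sets $S_m$,*

$$\int F\,(K\wedge m^{3/2}\Delta_{S_m})\,dQ^\circ-\int_0^1\nu_F(t)\,E\Big[K\wedge\min_{x\in S_m}Y(m(x-t))\Big]dt\to0.\tag{A4}$$

**Proof:** Let $\Psi_m(t,y)$ be uniformly bounded and depend on $y$ only on $[-r,r]$. Restrict $F\,dQ^\circ$ to $\{a<\tau<1-a\}$, and let $\phi(t,y)$ be its density from Lemma A.3(c).

For large $m$, the function $\Psi_m(t,Z_{1/m}y)$ is measurable with respect to $\mathcal F_{r/m}\subset\mathcal F_a$. When integrating it, we may replace $\phi$ by $E[\phi(t,Y)\mid\mathcal F_{r/m}]$. This converges in $L^1$ to $\nu_F(t)$ by Lemma A.3(b). Using self-similarity and then letting $a\downarrow0$, we obtain

$$\int F\,\Psi_m(\tau,Y_m)\,dQ^\circ-\int\nu_F(t)\,E\Psi_m(t,Y)\,dt\to0.$$

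This proves the first claim. It also proves (A4) with both minima restricted to knots within $r/m$ of the minimiser.

To remove that restriction, note that $P(\inf_{|x|\ge r}Y\le K)\to0$ as $r\to\infty$. By self-similarity and absolute continuity, the measure of

$$\Big\{a<\tau<1-a,\ \inf_{r\le|x|\le ma}Y_m(x)\le K\Big\}$$

also tends to zero, uniformly in $m$. Finally, by uniqueness of the minimiser, $X-X(\tau)$ is bounded away from zero on $\{t\in[0,1]:|t-\tau|\ge a\}$. ∎

**Proof of Theorem 2.1:** Fix $\xi$ and $j$, and put $\bar f=(\delta_{j+1}f_j+\delta_jf_{j+1})/s_j^2$. The map $(f_j,f_{j+1})\mapsto(D_j,\bar f)$ sends the prior to $Q_{s_j^2}\otimes Q_{\delta_j\delta_{j+1}/s_j^2}$. Write

$$X=\{D_j-D_j(0)\}/s_j,\qquad v=\min D_j/s_j.$$

For $0\le\Phi\le1$ we then have

$$E[\Phi\mid\xi]=\iint F^\Phi(X,v)\,dv\,Q(dX),\tag{A5}$$

where $F^\Phi$ is the integral of $s_j^2\,\Phi\prod_l(L_{p_l}/M_l)$ over $\bar f$ and the other curves.

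We record three bounds. First, bounding $L_{p_{j+1}}$ by $\sigma_{j+1}^N$ and integrating $L_{p_j}$ over the linear part of $\bar f$ shows that $F^1$ is bounded for fixed $\xi$. Second, integrating over the intercept of $f_{j+1}$ as well gives

$$\Lambda(X):=\int F^1(X,v)\,dv\le\Lambda_j:=\frac{Cs_j\sigma_j^{N-2}\sigma_{j+1}^{N-1}}{M_jM_{j+1}}.$$

Third, given everything else, the intercept of $f_l$ has a log-density that is $N\sigma_l$-Lipschitz. Its density is therefore at most $N\sigma_l$. Taking $l=j$ or $j+1$ gives

$$F^\Phi(X,v)\le NR_j\Lambda(X).\tag{A6}$$

Let $\Phi_j$ indicate that $D_l\ge0$ on $[0,1]$ for all $l\ne j$. Let $\Phi_{j,S}$ be the same indicator with the constraints for $l<j$ imposed only on $S$. Put $F_j(X)=F^{\Phi_j}(X,0)>0$. If $v\to0$ and $\|S\|\to0$, then

$$F^{\Phi_j}(X,v)\to F_j(X),\qquad F^{\Phi_{j,S}}(X,v)\to F_j(X).\tag{A7}$$

This follows by dominated convergence. The likelihood changes by a factor $e^{O(v)}$. Also, $\min D_l\ne0$ almost everywhere for $l\ne j$, since $D_l$ contains the flat intercept of a third curve.

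By (A5)–(A7), the limit (4) exists, with $\nu_j=\nu_{F_j}/\{s_j\Pi(\mathcal O\mid\xi)\}$. Hence

$$w=\Pi(\mathcal O)^{-1}\sum_jE\,\nu_{F_j}.\tag{A8}$$

Since $0<\int\nu_{F_j}\le NR_j$, we have $0<\int w<\infty$.

Splitting according to the largest $j$ for which $D_j$ takes a negative value gives

$$\Pi(\mathcal O_S\setminus\mathcal O\mid\xi)=\sum_j\int Q^\circ(dX)\int_{-\Delta_S(X)}^0F^{\Phi_{j,S}}(X,v)\,dv.\tag{A9}$$

Under the probability $\Lambda\,dQ$, Lemma A.2 bounds the tail of $\Delta_S/\|S\|^{3/2}$ by $\min(1,C\Lambda_je^{-x})$. With (A6), this gives

$$\Pi(\mathcal O_S\setminus\mathcal O\mid\xi)\le C\|S\|^{3/2}\sum_jR_j(1+\log_+\Lambda_j).\tag{A10}$$

The sum is integrable by Lemma A.1(a) and Hölder's inequality. This proves (a).

Now let $\|S_m\|=O(1/m)$. By Lemma A.2, the variables $m^{3/2}\Delta_{S_m}$ are uniformly integrable under $Q^\circ$. So (A7) and (A9) give, for each $\xi$,

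$$m^{3/2}\Pi(\mathcal O_{S_m}\setminus\mathcal O\mid\xi)=\sum_j\int F_j\,m^{3/2}\Delta_{S_m}\,dQ^\circ+o(1).\tag{A11}$$

Take $S_m=S_m(g)$, and let $G$ be the distribution function of $g$. Let $t\in(0,1)$ be a Lebesgue point of $g$ that is not an observed knot. On bounded sets, $m(S_m-t)$ is within $o(1)$ of the lattice $(\mathbb Z-mG(t))/g(t)$. By Lemma A.3(a), the expectation in (A4) equals $\psi(-mG(t),t)+o(1)$, where

$$\psi(u,t)=E\Big[K\wedge g(t)^{-3/2}\min_kY(u+k)\Big].$$

This function is bounded, and it is continuous and periodic in $u$. Approximation by Fejér means and the Riemann–Lebesgue lemma allow us to replace it, in the integral over $t$, by its average over $u$.

Letting $K\to\infty$ by uniform integrability, we find that (A11) converges to $\beta\sum_j\int\nu_{F_j}g^{-3/2}$. Integrate over $\xi$, using (A10) for domination. Since $\Pi(\mathcal O_{S_m})\to\Pi(\mathcal O)$, part (b) follows from (A8). ∎

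## Appendix 2. Proof of Theorem 2.2

Clearly $\beta_0\le\beta$. Let $V(t)=t^2/2+\int_0^tB$ for $t\ge0$, and let $a(\theta)$ be the largest minimiser of $V(t)-\theta t$.

Bertoin (1998, Theorem 1) proved that $\{a(\theta)-a(0):\theta\ge0\}$ has the law of the first passage process of $B(t)+t$. It is thus a driftless subordinator with Lévy measure

$$(2\pi)^{-1/2}\ell^{-3/2}e^{-\ell/2}\,d\ell.\tag{A12}$$

Take $\theta$ uniform on $(0,1)$ and independent of $B$, and put

$$Y_\theta(x)=V(a(\theta)+x)-V(a(\theta))-\theta x\ge0.$$

We have $0<a(\theta)<\infty$. On each $[0,L]$, the law of $V(t)-\theta t$ is absolutely continuous with respect to $Q$, by the Cameron–Martin theorem. Apply Lemma A.4, rescaled to $[0,L]$, on the event $a(\theta)<L$, and let $L\to\infty$. This shows that $Z_\varepsilon Y_\theta$ converges in law to $Y$ as $\varepsilon=1/m\to0$.

**Lower bound.** The convex function $\max_t\{\theta t-V(t)\}$ has right derivative $a(\theta)$. Therefore, for $v\ge-\theta$,

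$$Y_\theta(x)\ge\int_0^v\{x-a(\theta+u)+a(\theta)\}\,du.$$

By (A12), the process $\varepsilon^{-1}\{a(\theta+\varepsilon^{1/2}u)-a(\theta)\}$ converges in law to a two-sided stable subordinator $T$, with $T(0)=0$ and Lévy density $(2\pi)^{-1/2}\ell^{-3/2}$. Along a jointly convergent subsequence we obtain a coupling in which

$$Y(x)\ge\int_0^v\{x-T(u)\}\,du\quad\text{for all }x,v.\tag{A13}$$

For real $v$ and $c$, define

$$P_-(v,c)=\int_{-\infty}^v(T(u)-c)_+\,du,\qquad P_+(v,c)=\int_v^\infty(c+1-T(u))_+\,du.$$

Put $d=\min(P_-,P_+)$ and $e=(T(v)-c)_+P_+$. By (A13), $\beta_0\ge E\int d(0,c)\,dc$.

Fix $c$. Both $d$ and $e$ vanish outside the interval $[v_0,v_1]$ on whose interior $T\in[c,c+1]$. On this interval $P_--P_+$ has derivative one, with $P_-(v_0)=P_+(v_1)=0$. Hence

$$\int d\,dv=\int_{v_0}^{v_1}P_+\,dv-\tfrac12P_+(v_0)^2=\int_{v_0}^{v_1}P_+\,(1+\partial_vP_+)\,dv=\int e\,dv.$$

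Integrate $d-e$ over $v\in[0,L]$ and $c\in\mathbb R$. Only those $c$ for which $[c,c+1]$ contains $T(0)$ or $T(L)$ contribute. Each contributes at most $(v_1-v_0)^2$ in absolute value, so the expectation is bounded in $L$. Dividing by $L$ and using stationarity of the increments of $T$ gives $E\int d(0,c)\,dc=E\int e(0,c)\,dc$.

The potential density of $T$ is $(2\pi r)^{-1/2}$. Therefore

$$\beta_0\ge\frac16E\int_0^\infty(1-T(u))_+^3\,du=\frac16\int_0^1\frac{(1-r)^3}{\sqrt{2\pi r}}\,dr=\frac{16}{105\sqrt{2\pi}}.$$

**Upper bound.** Let $\mathcal I$ be the family of jump intervals of $a$ over $0<\theta<1$. By (A12), they cover almost all of $[a(0),a(1)]$.

Almost surely, no line supports $V$ at three points, and no line of slope $0$ or $1$ supports it at two. To see this, separate the points by disjoint rational intervals. Raise $V$ on one interval not containing $0$, leaving it fixed on the others. The tie holds for at most one height, so it has probability zero by the Cameron–Martin theorem.

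Put $q(t)=\mathrm{Leb}\{\theta\in(0,1):a(\theta)>t\}$. Then $1-q(t)$ is the slope of the convex minorant of $V$ at $t$, truncated to $[0,1]$. Adding $\lambda\min(\cdot,u)$ to $B$ changes every chord slope of $V$, and hence $q(t)$, by at most $|\lambda|u$.

For $t$ inside $I\in\mathcal I$, this slope is the value of $\theta$ at which the minima of $V(x)-\theta x$ over $x\le t$ and over $x\ge t$ agree. The two minimisers are unique and are the endpoints of $I$. The slope therefore has derivative $|I|^{-1}\int_I\min(r,u)\,dr$ at $\lambda=0$. For almost every other $t$, the derivative of $q(t)$ is zero. Gaussian integration by parts gives, for almost every $t$,

$$E[B(u)q(t)]=-E\sum_{I\in\mathcal I}\frac{1_I(t)}{|I|}\int_I\min(r,u)\,dr.\tag{A14}$$

Let $k\ge0$ be smooth, even and compactly supported. We have

$$-k'(u-a)=-k'(u)+\int_0^ak''(u-t)\,dt,\qquad\int_0^\infty k''(u-t)\min(r,u)\,du=k(t)-k(r-t).$$

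Since $B(a(1))=1-a(1)$, the variable $a(1)$ has all moments, which justifies Fubini's theorem below. From (A14),

$$-E\int_0^\infty B(u)k'(u-a(\theta))\,du=E\sum_{I\in\mathcal I}\frac1{|I|}\iint_{I^2}\{k(r-t)-k(t)\}\,dr\,dt.\tag{A15}$$

By mollification and dominated convergence, (A15) also holds for $k(x)=(\varepsilon-|x|)_+$.

For this $k$, the variable whose expectation is taken on the left equals $Y_\theta(\varepsilon)+Y_\theta(-\varepsilon)-\varepsilon^2$ when $a(\theta)\ge\varepsilon$. Otherwise its absolute value is at most $2\varepsilon\sup_{[0,2\varepsilon]}|B|$. That case contributes $o(\varepsilon^{3/2})$, by the Cauchy–Schwarz inequality.

On the right, drop the term $-k(t)$. An interval of length $\ell$ then contributes $\varepsilon\ell-\ell^2/3$ if $\ell\le\varepsilon$, and $\varepsilon^2-\varepsilon^3/(3\ell)$ otherwise. By (A12), the right side is at most

$$\frac{\varepsilon^{3/2}}{\sqrt{2\pi}}\Big\{\int_0^1\Big(\ell-\frac{\ell^2}3\Big)\ell^{-3/2}d\ell+\int_1^\infty\Big(1-\frac1{3\ell}\Big)\ell^{-3/2}d\ell\Big\}=\frac{32\,\varepsilon^{3/2}}{9\sqrt{2\pi}}.$$

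Fatou's lemma and reflection symmetry give $EY(1)\le16/(9\sqrt{2\pi})$. Keeping only the point of $U+\mathbb Z$ nearest to zero in (6), we conclude that

$$\beta\le EY(1)\int_{-1/2}^{1/2}|u|^{3/2}du\le\frac8{45\sqrt\pi}.\qquad∎$$

## Appendix 3. Proof of Theorem 2.3

For any positive function $g$, Hölder's inequality gives

$$\int wg^{-3/2}\ge W\Big(\int g\Big)^{-3/2}.\tag{A16}$$

For the density $g\propto w^{2/5}+\varepsilon$, the left side is at most $(\int w^{2/5}+\varepsilon)^{3/2}\int w^{2/5}$, which tends to $W$. With Theorem 2.1(b), this proves the upper bound and the last assertion.

For the lower bound, let $S_m$ have at most $m$ unobserved knots, and fix $R>1$. Add $\lceil m/R\rceil$ equally spaced knots, which cannot increase $\chi$. Then $m\|S_m\|\le R$.

Write the interval between consecutive knots that contains $t$ as $[t-l_m(t)/m,\ t+r_m(t)/m]$, and put $d_m=l_m+r_m$. Counting these intervals gives

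$$\int_0^1d_m^{-1}\le1+R^{-1}+o(1).\tag{A17}$$

Let $\psi_K(l,r)=E[K\wedge\inf_{x\notin(-l,r)}Y(x)]$. By (A4) and (A11), for every $\xi$ the difference

$$m^{3/2}\Pi(\mathcal O_{S_m}\setminus\mathcal O\mid\xi)-\sum_j\int\nu_{F_j}\,\psi_K(l_m,r_m)$$

has nonnegative lower limit. It is bounded below by the integrable variable $-KN\sum_jR_j$. Fatou's lemma and (A8) give

$$m^{3/2}\chi(S_m)\ge\int w\,\psi_K(l_m,r_m)-o(1).$$

The averages of $w$ over the intervals converge to $w$ in $L^1$. At a further cost $o(1)$, we may therefore replace the bounded function $\psi_K(l_m,r_m)$ by its own interval averages. By self-similarity, these are at least

$$d_m^{3/2}\int_0^1\psi_{K/R^{3/2}}(1-u,u)\,du.$$

The last integral increases to $\beta_0$ as $K\to\infty$. Apply (A16) with $g=1/d_m$ and use (A17). This gives

$$\liminf_{m\to\infty} m^{3/2}\chi(S_m)\ge\beta_0W(1+R^{-1})^{-3/2}.$$

Letting $R\to\infty$ completes the proof. ∎

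## Appendix 4. Proof of Theorem 2.4

Fix $\xi$ and $j$. Let $\varphi$ either be smooth with compact support in an open interval free of observed knots, or be identically one. Put

$$\mathcal Z(\varepsilon)=\Pi(D_j+\varepsilon\varphi\ge0,\ D_l\ge0\text{ for }l\ne j\mid\xi),$$

with all inequalities holding on $[0,1]$. We compute $\mathcal Z'(0)$ in two ways.

In the coordinates of (A5), the first constraint reads $v\ge\min X-\min(X+\varepsilon\varphi/s_j)$. This threshold is Lipschitz in $\varepsilon$, uniformly in $X$. Since $\tau$ is unique, its derivative at zero is $-\varphi(\tau)/s_j$. By (A6), (A7) and dominated convergence,

$$\mathcal Z'(0)=s_j^{-1}\int\varphi(\tau)F_j\,dQ.$$

For compactly supported $\varphi$, this equals $\mathcal Z(0)\int\varphi\nu_j$. For $\varphi\equiv1$, it is at least $\mathcal Z(0)\int\nu_j$, the remainder coming from $\tau\in\{0,1\}$.

Alternatively, $\mathcal Z(\varepsilon)$ is the probability that the curves are ordered after $\varepsilon\varphi$ is added to each $f_l$ with $l>j$.

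For compactly supported $\varphi$, this shift preserves the likelihood. The Cameron–Martin formula and the identity $\int\varphi''\,df_l'=\int\varphi^{(4)}f_l$ give

$$\frac{\mathcal Z'(0)}{\mathcal Z(0)}=\sum_{l>j}\delta_l^{-1}\int\varphi^{(4)}\mu_l.$$

Differentiation under the integral is valid because, given $\xi$, the nonlinear parts of the curves have bounded density with respect to their Gaussian prior. This proves the first equality in (9). Subtracting $\varepsilon\varphi$ from the curves with $l\le j$ proves the second.

For $\varphi\equiv1$, the shift preserves the prior. Differentiating (1) gives

$$\frac{\mathcal Z'(0)}{\mathcal Z(0)}=\sum_{l>j}\sigma_lE_*[N_l-Np_l\mid\xi],$$

which proves (10). ∎

## Appendix 5. Proof of Theorem 3.1

**Upper bound.** Let $b\ge1$. By (A6) and Lemma A.1(a), the density of $D_j(x)/s_j$ under $\Pi$ is bounded uniformly in $x$. The expected number of bisections under (11) is therefore at most

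$$\sum_{k\ge0}2^k\min\{1,\,C(b+k)2^{-3k/2}\}\le Cb^{2/3}.$$

In particular, the rule stops almost surely.

Suppose that a kept draw crosses. Then some $D_j$ is negative inside a dyadic interval $I$, of length $2^{-k}$, that was reached but not bisected. At both endpoints of $I$ we have $D_j/s_j>(b+k)|I|^{3/2}$. The derivative of $D_j$ vanishes at its minimiser in $I$, so $\omega_I(D_j/s_j)>b+k$. By Lemma A.1(b),

$$\Pi(\mathcal O^c\cap\text{kept})\le C\sum_{k\ge0}2^ke^{-c(b+k)^2}\le Ce^{-cb^2}.$$

Divide by $\Pi(\text{kept})\ge\Pi(\mathcal O)$, and take $b$ to be a small multiple of $m^{3/2}$.

**Lower bound.** Choose $K$ such that the event

$$\mathcal E=\mathcal O\cap\{\delta_2\ge1/K,\ \max D_1\le K\}$$

has probability $q>0$. Consider any rule that adds at most $m$ knots in expectation. By Markov's inequality, with probability at least $q/2$, the event $\mathcal E$ holds and at most $2m/q$ knots are added.

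Divide $[0,1]$ into $m'=\lceil2m/q\rceil+n+1$ equal intervals. On the event just described, at least one of them has no observed or added knot in its interior. Hence there is a fixed interval $I$ for which the event $\mathcal E_I$, that $\mathcal E$ holds and $I$ has no interior knot, has probability at least $q/(2m')$.

Take a smooth $\varphi$ supported inside $I$, with $\max\varphi=K+1$ and $\int(\varphi'')^2\le Cm'^3$. Let $\mathcal E_I'$ be the image of $\mathcal E_I$ under $f_2\mapsto f_2-\varphi$. On $\mathcal E_I$, this shift changes nothing that the rule sees. Every draw in $\mathcal E_I'$ is therefore kept, although it crosses.

The shift preserves the likelihood. Since $\varphi$ vanishes at the observed knots, $\int\varphi''\,df_2'$ is independent of the values there. Given $\xi$, it thus retains its prior law $N(0,\delta_2\int(\varphi'')^2)$ under $\Pi$. The Cameron–Martin formula and the Cauchy–Schwarz inequality, applied on $\{\delta_2\ge1/K\}$, give

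$$\Pi(\mathcal E_I)^2\le\Pi(\mathcal E_I')\exp\Big\{K\int(\varphi'')^2\Big\}.$$

Consequently,

$$\Pi(\mathcal O^c\mid\text{kept})\ge\Big(\frac q{2m'}\Big)^2e^{-Cm'^3}\ge e^{-C'm^3}$$

for all large $m$, with $C'$ independent of the rule. ∎
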